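\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\q}{\bm{q}}

\title{When Large Sequential Fundraising Funds Good Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contributors with bounded private signals are approached in turn, and a project goes ahead if $B$ of the $n$ contributors invest. We determine when large fundraisings of this kind can be relied on, in the model of Ban and Koren, with the convention that a contributor declines if her investment cannot lead to completion. As $B$ and $n-B$ grow, good projects are funded with probability tending to one, in every equilibrium and for every prior, if and only if no investment in the classical herding model can carry the public belief strictly past the up-cascade boundary. If the boundary cannot even be reached, we give the large-$B$ outcome of all equilibria in closed form, for every $n-B$. Under a further condition on the density of the best signals, the least error probability attainable by a price and a target is of order $(\log n)/n$, and one design attains this order in every equilibrium. In contrast, for suitable low priors and almost equally informed contributors, every $B$ and $n$ admit an equilibrium in which good projects are almost never funded.
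\end{abstract}

\section{Introduction}

A baker wants to open a shop, and needs pledges from 900 of her 1000 neighbors. She goes from door to door with the list of those who have signed and those who have refused. Each neighbor has a private, imperfect impression of her baking. Pledges are collected only if the target is met. Suppose that the shop is in fact a good idea. Will it open?

If pledges were collected unconditionally, a few early refusals could start a cascade and sink it \cite{Ban92,BHW92}. The target changes this. Ban and Koren \cite{BK20} identified two forces that it creates. Under \emph{mutual insurance}, a doubtful neighbor signs because later neighbors will probably stop a bad project. Under \emph{delegation}, she signs whatever she knows, so that her signature means nothing. The first force keeps information flowing, and the second shuts it off. Ban and Koren analyzed a target of one investment and a target of unanimity. For $B$ investments out of $n$, with $1<B<n$, they gave equilibrium equations, cascade limits and numerical examples, and left the outcome open.

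We show that, in a large fundraising, one property of the signals decides between the two forces. Let $Q<1$ be the highest signal quality, let $K=Q/(1-Q)$, and let $L$ be the prior odds that the project is good. An up-cascade is in progress when the public odds are at least $K$. We say that the distribution of qualities \emph{overshoots} if, in the classical model without a target, an investment can take the odds from below $K$ to strictly above $K$. We assume throughout that a player declines when her investment cannot lead to completion. We impose no other selection among equilibria. Our results are as follows.

\begin{itemize}
\item \emph{A dichotomy} (Theorem \ref{dichotomy}). Without overshoot, as $B$ and $n-B$ grow, every equilibrium funds good projects with probability tending to $1$, and bad projects with probability tending to $L/K$, for every $L<K$. With overshoot, there is an open set of priors for which some equilibrium rejects good projects with probability bounded away from zero, whatever $B$ and $n$ are.

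\item \emph{A limit law} (Theorem \ref{law}). If the odds cannot even reach $K$ in the classical model, then as $B$ grows, the completion probability in every equilibrium approaches an explicit generalized Poisson sum. This holds uniformly in $n$. The sum depends only on $L$, $Q$ and $n-B$.

\item \emph{The speed of aggregation} (Theorem \ref{speed}, Corollary \ref{price}). Suppose, in addition, that the density of qualities at $Q$ is positive and below an explicit bound. A suitable price and a target of $n-\Theta(\log n)$ then make the error probability $O((\log n)/n)$ in every equilibrium, although signals are bounded. No price, target or equilibrium achieves a smaller order.

\item \emph{Collapse} (Theorem \ref{collapse}). For suitable low priors, and qualities close enough to $Q$ given the prior, every $B$ and $n$ admit an equilibrium that funds good projects with probability at most $L^\theta$, where $\theta>0$. So making the contributors better informed can take the worst-case success probability of a good project from nearly $1$ to nearly $0$.
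\end{itemize}

The proofs do not solve for the thresholds. They follow the odds of a good project \emph{conditional on completion}. These odds determine each investor's threshold, and their reciprocal is a martingale along successful fundraisings. If they were appreciably below $K$, a fixed share of the $B$ investors would be selective, and their investments would reveal more than the public odds can absorb. So the completion of a large fundraising must be just convincing enough for the most pessimistic type, or better. Without overshoot it can never be better, and the public odds must approach $K$ before the target is met. With overshoot, a bounded number of late players can produce stronger evidence, and everyone before them can delegate.

\subsection{Related Work}

The model is that of \cite{BK20}, as are the threshold condition and the cascade limits, which we re-derive for our wider class of equilibria. Ban and Koren linked delegation in unanimity games to the possibility that a classical cascade starts. They also found the large-$n$ completion probabilities for $B=n$, assuming that all players use the same threshold. That formula is the first term of the sum in Theorem \ref{law}.

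The closest result on efficiency is by Cong and Xiao \cite{CX24}. For binary signals of a single known quality, they show that an all-or-nothing target prevents herding on rejection, and that an optimally chosen price and target are efficient in the large-crowd limit. They also discuss equilibria in which early agents free-ride. Our construction for Theorem \ref{collapse} uses a random walk of the kind they study. It concerns given prices, and so does not contradict their result on optimal ones. We treat signals of varying quality, for which beliefs do not move on a lattice. For these we identify exactly when all equilibria fund good projects, and obtain the limit law and the rate.

For simultaneous crowdfunding with binary signals, Arieli, Koren and Smorodinsky \cite{AKS18,AKS24} obtained the limit $L/K$ in symmetric equilibrium, from the indifference of the low type. Ellman and Hurkens \cite{EH25} study large crowds with costly information. {\AA}stebro et al.\ \cite{AFLV24} show, in another dynamic model, that all-or-nothing campaigns can still miss good projects. In sequential voting \cite{DP00,AK12}, those who vote against also bear the outcome, which is not the case here.

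With bounded signals the classical model does not learn the state \cite{SS00}. Conditions under which its cascades never start were given by Herrera and H\"orner \cite{HH12} and by Smith, S{\o}rensen and Tian \cite{SST21}. In that model, incomplete learning persists whether or not cascades start. Once there is a target, a condition of this kind separates reliable fundraising from unreliable fundraising.

Section \ref{model} presents the model, and Section \ref{analysis} develops the tools. Section \ref{results} contains the main results. Section \ref{discussion} concludes. The longer proofs are in the Appendix.

\section{Model}\label{model}

A project is good ($\omega=1$) or bad ($\omega=0$), with prior likelihood $L=\Pr[\omega=1]/\Pr[\omega=0]$. Players $1,\dots,n$ publicly invest or decline, in that order. The fundraising \emph{completes} if at least $B$ of them invest, where $1\le B\le n$. In that case each investor gets $2\omega-1$. All other payoffs are zero.

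Each player privately observes a quality $q$ and a binary signal that equals $\omega$ with probability $q$. Qualities are i.i.d., independent of $\omega$, and signals are conditionally independent. The quality distribution $\q$ has support with endpoints $\frac12\le R<Q<1$, and a piecewise-continuous density $f_{\q}$. Put $K=Q/(1-Q)$.

A player's \emph{type} is the likelihood ratio $z\in[1/K,K]$ of her information. It equals $q/(1-q)$ after a good signal and $(1-q)/q$ after a bad one. Let $F_\omega$ be its c.d.f.\ in state $\omega$, and let $G_\omega=1-F_\omega$. These functions are continuous, and $dF_1=z\,dF_0$. A player with \emph{threshold} $x\in[1/K,K]$ invests when $z>x$. Investing multiplies the public likelihood by $\lambda(x)$, and declining multiplies it by $\mu(x)$, where
\[
\lambda(x)=\frac{G_1(x)}{G_0(x)},\qquad \mu(x)=\frac{F_1(x)}{F_0(x)} .
\]
As in \cite{BK20}, we extend these by continuity, so that $\lambda(K)=K$ and $\mu(1/K)=1/K$.

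At a history $h$, let $L(h)$ be the public likelihood and $b(h)$ the number of investments outstanding. Let the \emph{slack} $k(h)$ be $n-B$ minus the number of declines so far. A history is \emph{completed} if $b(h)=0$ and \emph{failed} if $k(h)=-1$. We stop the game in either case. Other histories are \emph{open}. We write $h1$ and $h0$ for $h$ followed by an investment and by a decline.

A profile assigns a threshold $x(h)$ to each open history. Let $\pi_\omega(h)$ be the resulting probability of completion from $h$ in state $\omega$. Quantities without an argument refer to the start of the game. A history is \emph{live} if $\pi_1(h)>0$, or equivalently $\pi_0(h)>0$.

Declining pays zero. The expected payoff from investing has the sign of $L(h)z\,\pi_1(h1)-\pi_0(h1)$. Accordingly, a profile is an \emph{equilibrium} if, at every open history,
\begin{equation}\label{eq}
x(h)=\begin{cases}\left[\dfrac{\pi_0(h1)}{L(h)\,\pi_1(h1)}\right] & \text{if $h1$ is live,}\\[2mm] K&\text{otherwise,}\end{cases}
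\end{equation}
where $[\,\cdot\,]$ is the projection onto $[1/K,K]$.

The first line is the threshold condition of \cite{BK20}. The second resolves the case $0/0$ by declining.\footnote{Some such convention is needed. Otherwise, for $L\le 1/K$, the first $B-1$ players could pledge blindly, knowing that nobody will complete the fundraising.} We do not require strategies to be Markovian, and we do not use the rule by which \cite{BK20} select one solution of the threshold condition. Results about every equilibrium therefore cover any such selection.

\section{Analysis}\label{analysis}

\subsection{Preliminaries}

Since $\lambda(x)=\E[z\mid z>x,\omega=0]$ and $\mu(x)=\E[z\mid z\le x,\omega=0]$, both are continuous and nondecreasing. Also $\lambda(1/K)=\mu(K)=1$, and for $1/K<x<K$,
\[
1/K<\mu(x)<\min(1,x)\le\max(1,x)<\lambda(x)<K .
\]
For $x\le1$ we have $\log\lambda\ge1-1/\lambda=(1/\mu-1)F_1/G_1$ and $F_1/G_1\ge-\log G_1$. Hence
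\begin{equation}\label{small}
G_1(x)\ge\lambda(x)^{-a}\quad\text{for } x\le 1,\qquad\text{where } a=\frac{\mu(1)}{1-\mu(1)} .
\end{equation}

Define $H(x)=\lambda(x)/x$ and $H^*=\max H$. Then $H(1/K)=K$, $H(K)=1$, and $H>1$ on $[1/K,K)$. Also $H<K$ on $[1,K]$. In the classical model, a player facing likelihood $L\in[1/K,K]$ uses threshold $1/L$, and her investment moves the likelihood to $H(1/L)$. We say that $\q$
\begin{itemize}
\item \emph{overshoots} if $H^*>K$;
\item is \emph{cascade-free} if $H(x)<K$ for all $x>1/K$;
\item is \emph{strongly cascade-free} if it is cascade-free and $0<f_{\q}(Q^-)<\dfrac1{Q(1-Q)(2Q-1)}$.
\end{itemize}
The last condition makes $H$ leave the value $K$ with negative slope. Indeed, the right derivative of $\log H$ with respect to $\log x$ at $1/K$ is $Q(1-Q)(2Q-1)f_{\q}(Q^-)-1$.

From now on, probabilities and expectations are conditional on $\omega=1$ unless we say otherwise. At a live history, the likelihood conditional on completion is
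\[
M(h)=L(h)\frac{\pi_1(h)}{\pi_0(h)} ,
\]
and the first line of \eqref{eq} reads $x(h)=[\lambda(x(h))/M(h1)]$. We also use
\[
y(h)=\log\frac K{L(h)},\qquad w(h)=\frac1{M(h)}-\frac1K,\qquad \Delta(h)=\frac{\pi_0(h)}{L(h)}-\frac{\pi_1(h)}K .
\]
Thus $\Delta=\pi_1w$ at live histories, and $\Delta=0$ elsewhere.

Because $G_1/\lambda=G_0$ and $F_1/\mu=F_0$, the processes $\pi_1$, $\pi_0/L$, $1/L$ and $\Delta$ are martingales along the play. Let $\E^*$ denote expectation from a given live history, conditional also on completion. Under this conditioning $1/M$ is a martingale. In particular $1/M(h)=\E^*[1/L_{\rm end}]$, where $L_{\rm end}$ is the likelihood at completion. It follows that $M(h)\le L(h)K^{b(h)}$.

\subsection{Existence and Cascades}

\begin{proposition}[Existence]\label{existence}
An equilibrium exists for all $L$, $B$ and $n$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

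\begin{lemma}[Cascades]\label{basic}
In every equilibrium, at every open history $h$, with $x=x(h)$ and $b=b(h)$:
\begin{enumerate}
\item\label{b1} If $x<K$, then $h1$ is live and $M(h1)\ge H(x)>1$. If also $x>1/K$, then $M(h1)=H(x)$.
\item\label{b2} $h$ is live iff $x<K$ iff $L(h)K^b>1$. In that case $M(h)>1$.
\item\label{b3} If $L(h)\ge K$, then $x=1/K$ and $\pi_0(h)=\pi_1(h)=1$.
\item\label{b4} If $L(h)\le H^*$, then all later likelihoods are at most $H^*$.
\item\label{b5} If $L(h)<1$, then $1-\pi_1(h)\ge K^{-b-1}(1-L(h))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item \ref{b1} restates \eqref{eq}.

For item \ref{b2}, let $h$ be live. Conditional on completion, some player with threshold below $K$ makes the next investment, so $M(h)>1$ by item \ref{b1}. Hence $L(h)K^b>1$. Next, suppose that $L(h)K^b>1$ and $x=K$, so that $L(h1)=KL(h)$. Then $h1$ is live with $M(h1)>1$. This is immediate if $b=1$, and follows by induction on $b$ otherwise. But then \eqref{eq} gives $x<K$, a contradiction. Finally, $x<K$ makes $h$ live by item \ref{b1}.

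Item \ref{b3} follows by induction on $b$, since $L(h1)\ge K$ gives $x=[1/L(h)]=1/K$.

For item \ref{b4}, it is enough to consider $L(h)<K\le L(h1)$. Then $x>1/K$. Also $M(h1)=L(h1)>1$, so $x<K$. Thus $L(h1)=H(x)\le H^*$.

For item \ref{b5}, we may assume that $h$ is live. Then $\pi_0(h)<L(h)$ by item \ref{b2}. The fundraising fails exactly when it reaches a history that is not live. The first such history has likelihood at least $K^{-b-1}$, by item \ref{b2} and $\mu\ge1/K$. The path to it is therefore at least $K^{-b-1}$ times as probable under $\omega=1$ as under $\omega=0$.
\end{proof}

By item \ref{b3} we may assume that $L<K$, and we do so from here on. If $\q$ does not overshoot, item \ref{b4} gives $L(h)\le K$ everywhere. In that case $y$, $w$ and $\Delta$ are nonnegative, and
\begin{equation}\label{MH}
M(h1)=H(x(h))\qquad\text{at every live open history.}
\end{equation}

\subsection{The Information Budget}

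Selective investments reveal information, and the public likelihood has limited room for it. We measure this with the standard square-root (Hellinger) transform. For $x<K$, define $I(x)\ge0$ by
\[
\sqrt{G_0G_1}\;e^{I(x)}+\sqrt{F_0F_1}=1 .
\]
The inequality of arithmetic and geometric means gives
\begin{equation}\label{I}
e^{I(x)}\ge\cosh\big(\tfrac12\log\lambda(x)\big),\qquad e^{I(x)}-1\ge\tfrac12F_0(x)\big(1-\sqrt{\mu(x)}\big)^2 .
\end{equation}

\begin{lemma}[Information Budget]\label{budget}
Let $h$ be live and open, and let $b=b(h)$. Let $X_1,\dots,X_b$ be the thresholds of the players who make the remaining investments. In every equilibrium:
\begin{enumerate}
\item\label{u1} $w(h)\le\E^*[1/H(X_j)]-1/K$ for each $j$, with equality if $\q$ does not overshoot.
\item\label{u2} $\E^*\sum_jI(X_j)\le\frac12\log\big(H^*/L(h)\big)-\log\pi_1(h)$.
\item\label{u3} For every $\epsilon>0$ there is a $C_\epsilon$, depending only on $\q$ and $\epsilon$, such that
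\[
w(h)\le\epsilon+\frac{C_\epsilon}b\Big(\log\frac{H^*}{L(h)}-\log\pi_1(h)\Big).
\]
\end{enumerate}
Consequently, for fixed $L$, we have $\Delta\le o(1)$ as $B\to\infty$, uniformly over $n$ and over equilibria.
\end{lemma}

\begin{proof}
For item \ref{u1}, stop the martingale $1/M$ just after the $j$th investment, and apply Lemma \ref{basic}(\ref{b1}) or \eqref{MH}.

For item \ref{u2}, note that $G_1\lambda^{-1/2}=\sqrt{G_0G_1}$ and $F_1\mu^{-1/2}=\sqrt{F_0F_1}$. So the product of $L^{-1/2}$ and $\exp\sum I(X_j)$, with the sum over the investments made so far, is a martingale. Since $L_{\rm end}\le H^*$,
\[
\pi_1(h)\,\E^*\exp\sum_jI(X_j)\le\sqrt{H^*/L(h)} .
\]
Now apply Jensen's inequality.

For item \ref{u3}, we have $1/H(x)-1/K\le x-1/K\le\epsilon+C_\epsilon I(x)$, by the first bound in \eqref{I}. Average item \ref{u1} over $j$ and use item \ref{u2}. The last claim follows on multiplying by $\pi_1$, because $-\pi_1\log\pi_1\le1$.
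\end{proof}

Declines obey a similar bound. Fix $\bar x<K$, and let $\gamma=\log\cosh\big(\frac12\log\mu(\bar x)\big)>0$. For $x\le\bar x$ we have $\sqrt{G_0G_1}\le\frac12(G_0+G_1)$ and $e^\gamma\sqrt{F_0F_1}\le\frac12(F_0+F_1)$. Therefore
\begin{equation}\label{Z}
Z(h)=e^{y(h)/2-\gamma k(h)}\quad\text{is a supermartingale while thresholds are at most }\bar x .
\end{equation}

\subsection{Fundraising without Overshoot}

A small $\Delta$ does not by itself imply that good projects are funded, since $\pi_0$ and $\pi_1$ might both be small. Three lemmas close this gap. In all three, $\q$ does not overshoot, and the constants are uniform over games and equilibria.

\begin{lemma}[Near the Boundary]\label{top}
If $h$ is open and $L(h)>K/\lambda(1)$, then $\pi_1(h)\ge e^{-ay(h)}$.
\end{lemma}
\begin{proof}
Along the path on which everyone invests, the factors $\lambda$ have product at most $K/L(h)<\lambda(1)$. So every threshold on it is below $1$, and \eqref{small} applies.
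\end{proof}

\begin{lemma}[No Stalling]\label{stall}
For all $\ell>0$ and $\sigma>1$ there is a $\delta>0$ with the following property. If $h$ is open, $L(h)\ge\ell$ and $L(h)K^{b(h)}\ge\sigma$, then $\pi_1(h1)\ge\delta$ and $G_1(x(h))\ge\delta$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{lemma}[The Last Investments]\label{last}
For every $b\ge1$ and every compact $J\subset(K^{-b},K)$ there is a $c>0$ such that $\Delta(h)\ge c$ at all open histories with $b(h)=b$, $L(h)\in J$ and $k(h)\ge b$. If $\q$ is cascade-free, the condition on $k(h)$ can be dropped.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\section{Solution Properties}\label{results}

\subsection{When Are Good Projects Funded?}

A player \emph{delegates} if she uses threshold $1/K$ while the public likelihood is below $K$.

\begin{theorem}[Dichotomy]\label{dichotomy}\leavevmode
\begin{enumerate}
\item Suppose that $\q$ does not overshoot. For every $L<K$, uniformly over equilibria,
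\[
\pi_1\to1\quad\text{and}\quad\pi_0\to L/K\qquad\text{as }\min(B,n-B)\to\infty .
\]
\item Suppose that $\q$ overshoots, and let $L$ belong to the nonempty open set $\{L\in(1,K):H(1/L)>K\}$. There are $c>0$ and $B_0$ such that, for all $n\ge B\ge1$, some equilibrium has $\pi_1\le1-c$. If $B>B_0$, its first $B-B_0$ players delegate.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Lemma \ref{budget} and $\Delta\ge0$ give $\Delta\to0$. So it suffices to show that $\pi_1\to1$.

Fix $\epsilon\in(0,1)$ and put $\ell=\epsilon L$. Choose $b_0\ge1$ with $\ell K^{b_0}\ge2$. By Lemma \ref{top}, choose $L_1\in(\ell,K)$ such that $\pi_1(h)\ge1-\epsilon$ at open histories with $L(h)\ge L_1$. Let $\min(B,n-B)>b_0$. Stop at the first history $h$ with $L(h)<\ell$, or $k(h)=b_0$, or $b(h)=b_0$.

The event $L(h)<\ell$ has probability at most $\epsilon$, because $1/L$ is a martingale. Before stopping, Lemma \ref{stall} keeps all thresholds below some $\bar x<K$ that does not depend on $B$ or $n$. So, by \eqref{Z}, the event $k(h)=b_0$ has probability at most $e^{y/2-\gamma(n-B-b_0)}$, which tends to $0$.

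In the remaining case $b(h)=b_0<k(h)$ and $L(h)\ge\ell$. If also $L(h)\le L_1$, then $\Delta(h)\ge c$ by Lemma \ref{last}. Since $\Delta$ is a nonnegative martingale, this has probability at most $\Delta/c\to0$. Hence $\liminf\pi_1\ge(1-\epsilon)^2$.

2. Put $x=1/L$. For any target $b$ and slack $k$, let the first player use threshold $x$, and continue with any equilibrium after either action. Her investment takes the likelihood to $H(x)>K$, which ensures completion. So \eqref{eq} holds for her, and the profile is an equilibrium.

Her decline leads to a history $h_0$ with likelihood $L'=\mu(x)/x<1$, and
\[
\Delta=G_1(x)\Big(\frac1{H(x)}-\frac1K\Big)+F_1(x)\Delta(h_0).
\]
The first term is a negative constant. By Lemma \ref{budget}, there is a $B_0$ such that $\Delta<0$, and hence $M>K$, when $b=B_0$, for every $k$. By Lemma \ref{basic}(\ref{b5}), for all $b\le B_0$ and all $k$,
\[
1-\pi_1\ge F_1(x)K^{-B_0-1}(1-L').
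\]
This settles $B\le B_0$.

For $B>B_0$, let the first $B-B_0$ players delegate, and then play the equilibrium with target $B_0$. After an unexpected decline, play any equilibrium. Each delegating player has $M(h1)>K$, so her threshold in \eqref{eq} is indeed $1/K$. The probabilities of completion are unchanged.
\end{proof}

\subsection{The Limit Law}

Put $r=1/(K-1)$ and $\kappa=\log K$. For $k\ge0$ and $y\ge0$, define
\[
\Pi_k(y)=e^{-ry}+\sum_{j=1}^k\frac{r^j\,y\,(y+j\kappa)^{j-1}}{j!}\,e^{-r(y+j\kappa)},\qquad \Pi_{-1}=0 .
\]
This is the c.d.f.\ of a generalized Poisson distribution \cite{CJ73}.

\begin{theorem}[Limit Law]\label{law}
Let $\q$ be cascade-free, let $L<K$, and put $y=\log(K/L)$. As $B\to\infty$, uniformly over $n\ge B$ and over equilibria,
\[
\pi_1=\Pi_{n-B}(y)+o(1),\qquad \pi_0=\frac LK\,\Pi_{n-B}(y)+o(1).
\]
\end{theorem}

In the limit only the most pessimistic types decline. Investments raise $\log L$ continuously. Declines arrive at rate $r$ per unit of this rise, and each lowers $\log L$ by $\kappa$. The fundraising completes if the likelihood reaches $K$ before the slack runs out. For $Q=0.8$ and $L=1$, tolerating $0,1,2,3$ declines funds a good project with limiting probability $0.63$, $0.81$, $0.89$, $0.93$.

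\begin{proof}
Since $\Delta\to0$, the claim for $\pi_0$ follows from the claim for $\pi_1$. It suffices to treat each fixed $k=n-B$. Theorem \ref{dichotomy} then shows that $\pi_1$ and $\Pi_k(y)$ are both near $1$ when $B$ and $k$ are large, which gives uniformity.

With $k$ fixed, every open history has $L(h)\ge\ell:=LK^{-k}$. Lemma \ref{stall} bounds $\pi_1(h1)$ below for all large $b(h)$. By Lemma \ref{budget}(\ref{u3}) at $h1$ and by \eqref{MH}, $H(x(h))\to K$ uniformly as $b(h)\to\infty$. Now $\q$ is cascade-free. So for every $\epsilon>0$ there is a $b_0$, with $\ell K^{b_0}\ge2$, such that $x(h)\le1/K+\epsilon$ whenever $b(h)>b_0$.

Termwise differentiation gives, for $j\ge0$,
\[
\Pi_j'(y)=r\big(\Pi_{j-1}(y+\kappa)-\Pi_j(y)\big),\qquad\Pi_j(0)=1 .
\]
As $x\downarrow1/K$, we have $\log\mu\to-\kappa$ and $\log\lambda\sim F_0-F_1\sim F_1/r$. Therefore, uniformly over $j\le k$ and $\log\lambda\le y'\le\log(K/\ell)$,
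\[
G_1\Pi_j(y'-\log\lambda)+F_1\Pi_{j-1}(y'-\log\mu)-\Pi_j(y')=o(F_1).
\]
Stop at the first history $h$ that has failed or has $b(h)=b_0$. The expected sum of $F_1$ over the steps taken is the expected number of declines, which is at most $k+1$. Hence $\E\,\Pi_{k(h)}(y(h))$ differs from $\Pi_k(y)$ by an amount that tends to $0$ with $\epsilon$, uniformly in $B$.

Now fix $\epsilon$ and let $B\to\infty$. If $h$ has failed, then $\pi_1(h)=\Pi_{k(h)}(y(h))=0$. Off this event, $y(h)\to0$ in probability, by Lemma \ref{last} and $\Delta\to0$. Then $\pi_1(h)$ and $\Pi_{k(h)}(y(h))$ both tend to $1$, by Lemma \ref{top}. So $\pi_1=\E\,\pi_1(h)=\E\,\Pi_{k(h)}(y(h))+o(1)$. Finally let $\epsilon\to0$.
\end{proof}

\subsection{Speed and Price}

Lowering $L$ screens out more bad projects, but gives the crowd further to go. The next theorem measures this cost uniformly in $L$.

\begin{theorem}[Speed]\label{speed}
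Let $\q$ be strongly cascade-free. There are positive constants $c,C,m,\gamma$, depending only on $\q$, such that for all $L<K$, all $n\ge B$ and every equilibrium, with $y=\log(K/L)$,
\[
c\,\min\Big(1,\frac yB\Big)\ \le\ 1-\pi_1\ \le\ C\Big(\frac yB+\frac{y^m}{B^2}+e^{y/2-\gamma(n-B)}\Big).
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Now fix $P=\Pr[\omega=1]\in(0,1)$, and let the fundraiser post a price $p\in(0,1)$, so that an investor gets $\omega-p$ on completion. This is our game with
\[
L=\frac P{1-P}\cdot\frac{1-p}p .
\]
The \emph{error probability} is $P(1-\pi_1)+(1-P)\pi_0$. The expected value of the project to all $n$ players together is $Pn$.

\begin{corollary}[Best Price and Target]\label{price}
Let $\q$ be strongly cascade-free, and let $n$ be large.
\begin{enumerate}
\item There is a constant $A$ such that, with $p=1-1/n$ and $B=n-\lceil A\log n\rceil$, every equilibrium has error probability $O((\log n)/n)$ and expected revenue at least $Pn-O(\log n)$.
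\item For every price, target and equilibrium, the error probability is $\Omega((\log n)/n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In item 1, $y=\log n+O(1)$. Taking $A=2/\gamma$ in Theorem \ref{speed} gives $1-\pi_1=O((\log n)/n)$. Also $\pi_0\le L=O(1/n)$ by Lemma \ref{basic}(\ref{b2}). Revenue is at least $pBP\pi_1$.

For item 2, if $L\ge K$ then $\pi_0=1$. If $n^{-1/2}\le L<K$, then $\Delta\ge0$ gives $\pi_0\ge L\pi_1/K$, so the error is $\Omega(n^{-1/2})$. If $L<n^{-1/2}$, then $y\ge\frac12\log n$, and the lower bound in Theorem \ref{speed} applies.
\end{proof}

\subsection{Delegation}

The loss in Theorem \ref{dichotomy}(2) can be almost total. Delegating players use up the target without moving the public likelihood. They can continue until the remaining target is almost certain to be too short for the likelihood to recover.

\begin{theorem}[Collapse]\label{collapse}
Fix $Q$ and $A\in(K,K^2)$. There is a $\theta>0$ such that, for every sufficiently large integer $N$, the prior $L=AK^{-N}$ has the following property. There is an $R_0<Q$ such that, for every quality distribution with upper endpoint $Q$ and lower endpoint $R\ge R_0$, and for all $n\ge B\ge1$, some equilibrium has
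\[
\pi_1\le L^\theta .
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

These results assert that some equilibrium is bad. The selection rule of \cite{BK20} does not in general restore $\pi_1\to1$, as the following example shows. Under that rule, each player chooses, among the thresholds that satisfy \eqref{eq} given later players' Markov strategies, the one with the highest ex-ante utility.

Put $v(h)=\pi_1(h)-\pi_0(h)/L(h)$. Up to a common factor, the utility of threshold $x$ is $G_1(x)v(h1)$. For $x>1/K$ satisfying \eqref{eq}, it is at most
\[
G_1(x)-xG_0(x)=\E[(z-x)^+\mid\omega=0]<1-1/K .
\]
If $v\ge1-1/K$ in the game with the same prior and slack and target $B-1$, then $M\ge K$ there. Delegation therefore satisfies \eqref{eq} with target $B$, is strictly best, and leaves $v$ unchanged.

Now take $\q=U(0.75,0.8)$, $L=3$ and $n>B$. With target $1$, the first two players follow their signals, and
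\[
v\ge\tfrac{28}{40}+\tfrac9{40}\cdot\tfrac{31}{60}>\tfrac34=1-1/K .
\]
By induction, wherever the rule is defined, it makes the first $B-1$ players delegate. The next player declines with probability $9/40$, leaving likelihood $27/31$. By Lemma \ref{basic}(\ref{b5}), $\pi_1$ stays bounded away from $1$.

\subsection{Example: Uniformly Distributed Qualities}

Define $R_{\min}\in(\frac12,Q)$ by
\[
\frac{R_{\min}}{1-R_{\min}}=\sqrt{\frac{Q(2-Q)}{1-Q^2}} .
\]
This is the value above which \cite{BK20} found that classical cascades can start.

\begin{proposition}[Uniform Qualities]\label{uniform}
$U(R,Q)$ is strongly cascade-free if $R<R_{\min}$. It overshoots if and only if $R>R_{\min}$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

So every equilibrium funds good projects in the limit, for every prior, exactly when $R\le R_{\min}$. For $Q=0.8$, this means $R\le0.620\ldots$. Raising $R$ makes each player better informed. Yet at the priors of Theorem \ref{collapse}, raising it from $\frac12$ to nearly $Q$ lowers the worst limiting value of $\pi_1$ from $1$ to at most $L^\theta$.

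A few players with better, but still bounded, information restore the positive results.

\begin{corollary}[A Few Experts]
Let $\q$ be any quality distribution, and let $Q'<1$ satisfy $K':=Q'/(1-Q')\ge K^2$. For all sufficiently small $\epsilon>0$, the mixture $(1-\epsilon)\q+\epsilon U(\frac12,Q')$ is strongly cascade-free.
\end{corollary}
\begin{proof}
Let $F^U_\omega$ be the type distributions of $U(\frac12,Q')$. For $1/K'<x\le1/K$, the mixture has $\lambda=(1-\epsilon F_1^U)/(1-\epsilon F_0^U)$. This is at most its value at $\epsilon=1$, so $H(x)<K'$ by Proposition \ref{uniform}. For $1/K\le x\le1$ we have $H(x)\le K\lambda(1)<K^2$ when $\epsilon$ is small. For $x>1$ the bound is automatic. The density at $Q'$ is $\epsilon$ times that of $U(\frac12,Q')$.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Conclusions}

Without overshoot, mutual insurance makes a large fundraising with ample slack a one-sided test. In the limit, failure proves that the project is bad, and success establishes odds of exactly $K$, however many people invested. For strongly cascade-free signals, a high price removes the remaining error at the rate $(\log n)/n$. With overshoot, there are priors at which no choice of target or crowd size rules out the loss of good projects through delegation.

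\subsection{Future Work}

Our negative results concern particular equilibria at particular priors. We do not know whether every overshooting distribution also has equilibria with $\pi_1\to1$ at every prior, or whether a finely tuned price can remove all of its bad equilibria. In Theorem \ref{collapse}, the bound $R_0$ depends on the prior. Whether a single distribution can collapse as $L\to0$ remains open. Finally, our arguments use the zero payoff of a player who declines, so sequential voting needs a separate analysis.

\begin{thebibliography}{99}
\bibitem{AK12} Ali, S.~N. and Kartik, N. (2012). Herding with collective preferences. \emph{Economic Theory}, 51(3):601--626.
\bibitem{AKS18} Arieli, I., Koren, M., and Smorodinsky, R. (2018). The one-shot crowdfunding game. arXiv:1805.11872.
\bibitem{AKS24} Arieli, I., Koren, M., and Smorodinsky, R. (2024). Information aggregation in large collective purchases. \emph{Economic Theory}, 78(1):295--345.
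\bibitem{AFLV24} {\AA}stebro, T., Fern\'andez, M., Lovo, S., and Vulkan, N. (2024). Herding in equity crowdfunding. \emph{RAND Journal of Economics}, 55(3):403--441.
\bibitem{BK20} Ban, A. and Koren, M. (2020). Mutual insurance and delegation in sequential fundraising. arXiv:2005.10711.
\bibitem{Ban92} Banerjee, A. (1992). A simple model of herd behavior. \emph{Quarterly Journal of Economics}, 107(3):797--817.
\bibitem{BHW92} Bikhchandani, S., Hirshleifer, D., and Welch, I. (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy}, 100(5):992--1026.
\bibitem{CX24} Cong, L.~W. and Xiao, Y. (2024). Information cascades and threshold implementation: Theory and an application to crowdfunding. \emph{Journal of Finance}, 79(1):579--629.
\bibitem{CJ73} Consul, P.~C. and Jain, G.~C. (1973). A generalization of the Poisson distribution. \emph{Technometrics}, 15(4):791--799.
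\bibitem{DP00} Dekel, E. and Piccione, M. (2000). Sequential voting procedures in symmetric binary elections. \emph{Journal of Political Economy}, 108(1):34--55.
\bibitem{EH25} Ellman, M. and Hurkens, S. (2025). The limits of crowdfunding with common values. BSE Working Paper 1477.
\bibitem{HH12} Herrera, H. and H\"orner, J. (2012). A necessary and sufficient condition for information cascades. Working paper.
\bibitem{SS00} Smith, L. and S{\o}rensen, P. (2000). Pathological outcomes of observational learning. \emph{Econometrica}, 68(2):371--398.
\bibitem{SST21} Smith, L., S{\o}rensen, P.~N., and Tian, J. (2021). Informational herding, optimal experimentation, and contrarianism. \emph{Review of Economic Studies}, 88(5):2527--2554.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{existence}}

\begin{proof}
For small $\eta>0$, restrict all thresholds to $[1/K,K-\eta]$. Every open or completed history is then live. The first line of \eqref{eq}, with projection onto this smaller interval, is a continuous map of the profile. Brouwer's theorem gives a fixed point $x^\eta$.

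The values $M^\eta(h)$ lie in $[LK^{-n},LK^n]$. Along a sequence $\eta\to0$, we may therefore assume that $x^\eta\to x$ and $M^\eta(h)\to\hat M(h)$ at all open or completed histories. Then
\[
x(h)=\big[\lambda(x(h))/\hat M(h1)\big].
\]
In particular, $x(h)=K$ iff $\hat M(h1)\le1$. If $h1$ is live under $x$, then $\hat M(h1)=M(h1)$, and \eqref{eq} holds at $h$.

It remains to show that $\hat M(g)\le1$ for every open history $g$ that is not live under $x$. We use backward induction. Either $x(g)=K$, or $g1$ is not live, and so is open and covered by the induction hypothesis. In both cases $\hat M(g1)\le1$ and $x(g)=K$. Hence $g0$ is not live, so it has failed or satisfies $\hat M(g0)\le1$. Finally, $M^\eta(g)$ is an average of $M^\eta(g1)$ and, if $g0$ is open, $M^\eta(g0)$.
\end{proof}

\section{Proof of Lemma \ref{stall}}

\begin{proof}
Put $b=b(h)$. Let $h=h_0,h_1,\dots,h_b$ be the path on which everyone invests, and let $x_i=x(h_i)$. By Lemma \ref{basic}, all these histories are live and all $x_i<K$. Their likelihoods lie in $[\ell,K]$.

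First we bound $L(h_b)$ away from $1$. Put $S_i=L(h_i)K^{b-i}$. Then
\[
S_i=S_{i+1}\frac K{\lambda(x_i)},\qquad 1<H(x_i)\le M(h_{i+1})\le S_{i+1}.
\]
If $S_{i+1}$ is close to $1$, then $x_i$ is close to $K$, and so $S_i$ is close to $1$. Choose $b_1$ with $\ell K^{b_1}\ge\sigma$. Then $S_i\ge\sigma$ for $i=\max(0,b-b_1)$. Applying the preceding implication at most $b_1$ times shows that $L(h_b)=S_b\ge1+\delta_1$, where $\delta_1>0$ depends only on $\q$, $\ell$ and $\sigma$.

Next consider the martingale $v=\pi_1-\pi_0/L$. It is nonnegative at open and failed histories, by Lemma \ref{basic}(\ref{b2}). With $v_i=v(h_i)$, we therefore have
\[
v_b\ge\frac{\delta_1}{1+\delta_1},\qquad v_i\ge G_1(x_i)\,v_{i+1}.
\]
Also $1/M(h_{i+1})\le1-v_{i+1}$, so \eqref{eq} gives $x_i\le\max\{1/K,\,K(1-v_{i+1})\}$. Hence $v_i\ge g(v_{i+1})$, where $g(t)=t\,G_1(K(1-t))$. The function $g$ is nondecreasing and satisfies $0<g(t)\le t$ on $(0,1]$.

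Since $\prod_i\lambda(x_i)\le K/\ell$, at most $\log(K/\ell)/\log\lambda(1)$ indices have $x_i>1$. At these indices we use $v_i\ge g(v_{i+1})$. By \eqref{small}, the factors $G_1(x_i)$ at the other indices have product at least $(\ell/K)^a$.

Thus every $v_i$ is at least some $\delta_2>0$, obtained from $\delta_1/(1+\delta_1)$ by a bounded number of applications of $g$ and of multiplication by $(\ell/K)^a$. Finally, $\pi_1(h1)\ge v_1\ge\delta_2$ and $G_1(x_0)\ge G_1(K(1-\delta_2))>0$.
\end{proof}

\section{Proof of Lemma \ref{last}}

\begin{proof}
Consider sequences of open histories, possibly in different games and equilibria. Call such a sequence \emph{$b$-degenerate} if $b(h)=b$, $\Delta(h)\to0$ and $L(h)\to L^*\in(K^{-b},K)$. Suppose that the lemma fails. Take the least $b$ for which there is a $b$-degenerate sequence with slack at least $b$.

We claim that every $b$-degenerate sequence with slack at least $b-1$ has $L^*>1$. By Lemma \ref{stall}, we may pass to a subsequence on which $x(h)\to x^*<K$, and $G_1(x(h))$ and $\pi_1(h1)$ are bounded below. Since $\Delta$ is a nonnegative martingale, $\Delta(h1)\to0$. Therefore $M(h1)\to K$, and $H(x^*)=K$ by \eqref{MH}.

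The likelihoods $L(h1)$ tend to $L^*\lambda(x^*)\le K$. Suppose that this limit is below $K$. If $b=1$, this contradicts $L(h1)=M(h1)\to K$. If $b>1$, then $L(h1)K^{b-1}\ge M(h1)\to K$, so the histories $h1$ form a $(b-1)$-degenerate sequence with slack at least $b-1$. This contradicts minimality. Hence $L^*\lambda(x^*)=K$. It follows that
\begin{equation}\label{knife}
x^*>1/K,\qquad H(x^*)=K,\qquad L^*=1/x^*=K/\lambda(x^*)>1 ,
\end{equation}
which proves the claim.

Now apply this to the sequence with slack at least $b$. The histories $h0$ are open and have slack at least $b-1$. Since $F_1(x^*)>0$, we have $\Delta(h0)\to0$. Their likelihoods tend to $\mu(x^*)/x^*\in(1/K,1)$. So they form a $b$-degenerate sequence that violates the claim.

If $\q$ is cascade-free, take instead the least $b$ that admits any $b$-degenerate sequence. The same argument yields \eqref{knife}, which is then already impossible.
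\end{proof}

\section{Proof of Theorem \ref{speed}}

\begin{proof}
Constants depend only on $\q$, and $c$ and $C$ may change from line to line. Write $u=x-1/K$. Because $\q$ is strongly cascade-free, each of
\[
F_1(x),\qquad\log\lambda(x),\qquad 1/H(x)-1/K
\]
lies between $cu$ and $Cu$ on $[1/K,K]$. Near $1/K$ this follows from their right derivatives, and elsewhere from compactness. By \eqref{I}, also $I(x)\ge cu$. Lemma \ref{budget}(\ref{u1},\ref{u2}) therefore gives, at live open histories,
\begin{equation}\label{upper}
w(h)\le C\,\frac{y(h)-\log\pi_1(h)}{b(h)} .
\end{equation}

There is also a bound in the other direction. On a path from $h$ to completion,
\[
y(h)\le\log\frac K{L_{\rm end}}+\sum_j\log\lambda(X_j)\le K\Big(\frac1{L_{\rm end}}-\frac1K\Big)+C\sum_j\Big(\frac1{H(X_j)}-\frac1K\Big).
\]
Taking $\E^*$ and using Lemma \ref{budget}(\ref{u1}), we get, at every live history,
\begin{equation}\label{lower}
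y(h)\le C\,(b(h)+1)\,w(h).
\end{equation}
Let $h$ be live and open, with threshold $x=1/K+u$. Apply \eqref{lower} to $h1$, and use \eqref{MH} and $y(h)=y(h1)+\log\lambda(x)$. This gives
\begin{equation}\label{hurry}
y(h)\le C_1\,b(h)\,u .
\end{equation}

\medskip\noindent\textbf{The lower bound.}
Let $h$ be open with $b(h)=1$, so that $x=\min(K,1/L(h))$. Since $1/L$ is a martingale, $\Delta(h)\le\min(1,\,1/L(h)-1/K)\le Cu$.

The player declines with probability at least $cu$, leaving a likelihood of at most $1$. If the game continues, the next threshold is at least $1$. So with probability at least $F_1(1)$ there is a second decline, leaving a likelihood of at most $\max_{1\le x\le K}\mu(x)/x<1$. By Lemma \ref{basic}(\ref{b5}), $1-\pi_1(h)\ge c\Delta(h)$.

This inequality also holds at failed histories, and both sides are martingales. So it holds at the start of the game. If the game is live, \eqref{lower} gives $1-\pi_1\ge c\,\pi_1y/B$, and the lower bound follows. Otherwise $1-\pi_1=1$.

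\medskip\noindent\textbf{The upper bound.}
For a large integer $m\ge2$, define
\[
Y(h)=\frac{y(h)^m}{(b(h)+1)^2}.
\]
Let $Z$ be as in \eqref{Z}, with $\bar x=1$. Note that $Z(h1)\le Z(h)$, and that $Z\ge1$ at failed histories. In Steps 1 and 2, $y$, $b$ and $u$ refer to the history $h$.

By \eqref{hurry}, $y(h1)\le y\,(1-c/b)$ at live open histories. Since $(b+1)^2/b^2\le e^{2/b}$, a large enough $m$ gives
\begin{equation}\label{Ymono}
Y(h1)\le Y(h).
\end{equation}
Step 2 places one more lower bound on $m$. The constant $\eta$ below is chosen after $m$.

\medskip\noindent\emph{Step 1: there is an $\eta>0$ such that every open $h$ with $Y(h)\le\eta$ has $x(h)\le1$ and $\pi_1(h)\ge e^{-ay}$.}

We have $y\le\eta^{1/m}(b+1)$. For small $\eta$ this is below $(b+1)\log K$, so $h$ is live by Lemma \ref{basic}(\ref{b2}). We use induction on $b$. By \eqref{Ymono}, $\pi_1(h1)\ge e^{-ay(h1)}$, which is trivial when $b=1$.

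If $b=1$, then $\log\lambda(x(h))\le y\le2\eta^{1/m}$. If $b\ge2$, then \eqref{MH} and \eqref{upper} at $h1$ give
\[
u\le Cw(h1)\le\frac{Cy}{b-1}\le3C\eta^{1/m}.
\]
In both cases $x(h)\le1$ for small $\eta$, independently of $b$. Now \eqref{small} gives $\pi_1(h)\ge G_1\pi_1(h1)\ge e^{-ay}$.

\medskip\noindent\emph{Step 2: the drift of $Y$.}

Let $h$ be open with $Y(h)\le\eta$. Let $\xi\in\{\log\lambda,\log\mu\}$ be the next change in $\log L$. Then $|\xi|\le\log K$ and $\E\xi^2\le Cu$. Since $\E e^{-\xi}=1$ and $x(h)\le1$,
\[
\E\xi=\E[\xi-1+e^{-\xi}]\ge F_1\cdot(\log\mu-1+1/\mu)\ge c_1u ,
\]
where $c_1$ does not depend on $m$. Taylor's theorem gives
\[
\E(y-\xi)^m\le y^m-c_1m\,u\,y^{m-1}+C_m\,u\,(1+y)^{m-2}.
\]
An investment also replaces the denominator $(b+1)^2$ by $b^2$. This adds at most $3y^m/(b(b+1)^2)$ to $Y$, and $y^m/b\le C_1uy^{m-1}$ by \eqref{hurry}. So the expected increment of $Y$ is at most
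\[
\frac u{(b+1)^2}\Big(-(c_1m-3C_1)\,y^{m-1}+C_m(1+y)^{m-2}\Big).
\]
Take $m>3C_1/c_1$. The bracket is then bounded above over $y\ge0$. Moreover $u\le C\,G_1(x(h))\,w(h1)$, because $G_1(x(h))\ge G_1(1)$.

Start from any history, and let $\tau$ be a stopping time before which all histories are open and have $Y\le\eta$. If one of the steps before $\tau$ is an investment at a history $g$ with $b(g)=j$, put $W_j=w(g1)$. Otherwise put $W_j=0$. Summing the increments gives
\begin{equation}\label{drift}
\E Y_\tau\le Y_0+C_2\sum_{j\ge1}\frac{\E W_j}{(j+1)^2}.
\end{equation}
By Step 1, $Z$ is a supermartingale up to $\tau$.

\medskip\noindent\emph{Step 3: if $Y(h)\le\eta/4$ and $Z(h)\le1/4$, then $\pi_1(h)\ge c$.}

Choose $b_0\ge1$ with $C_2\sum_{j>b_0}(j+1)^{-2}\le\eta/4$. At histories that have not failed, with $b\le b_0$ and $Y\le\eta$, the value of $y$ is bounded. So Step 1 gives $\pi_1\ge c$ there.

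If $b(h)>b_0$, stop when $Y>\eta$, or $b=b_0$, or the fundraising fails. Since $W_j\le1$, \eqref{drift} shows that $Y_\tau>\eta$ has probability at most $1/2$. Failure by time $\tau$ has probability at most $Z(h)\le1/4$. So with probability at least $1/4$ we stop at an open history with $b=b_0$ and $Y\le\eta$.

\medskip\noindent\emph{Step 4: conclusion.}

From the start of the game, stop when $Y>\eta/4$, or $Z>1/4$, or the game ends. At each history $g$ before this time, $g1$ satisfies the hypotheses of Step 3, by \eqref{Ymono}. So $w(g1)\le C\Delta(g1)$. Since $\Delta$ is a nonnegative martingale, $\E W_j\le C\Delta$ for every $j$.

Failure requires $Y_\tau>\eta/4$ or $Z_\tau>1/4$. Markov's inequality and \eqref{drift} give
\[
1-\pi_1\le C\Big(\frac{y^m}{B^2}+\Delta+e^{y/2-\gamma(n-B)}\Big),
\]
where $y$ again denotes the initial value.

By \eqref{upper} and $-\pi_1\log\pi_1\le1-\pi_1$, we have $\Delta\le C(y+1-\pi_1)/B$. When $B$ exceeds a constant, the term in $1-\pi_1$ can be absorbed on the left, which proves the upper bound. For bounded $B$, Lemma \ref{top} gives $1-\pi_1\le Cy$ for every $y$, which suffices.
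\end{proof}

\section{Proof of Theorem \ref{collapse}}

\begin{proof}
Consider a walk that starts at level $N$. At each step it moves down one level with probability $\bar q>\frac12$, and otherwise up one level. Let $D$ be the number of upward steps before it first reaches level $0$. The ballot formula gives
\[
\nu_i:=\Pr[D=i]=\frac N{N+2i}\binom{N+2i}i\bar q^{\,N+i}(1-\bar q)^i .
\]

\medskip\noindent\emph{Choice of parameters.}
First take $\bar q=Q$. Then $D$ is a sum of $N$ i.i.d.\ nonnegative variables with mean $\beta^*=(1-Q)/(2Q-1)$. Fix $\beta\in(0,\beta^*)$ and put $d=\lfloor\beta N\rfloor$. By Chernoff's bound, $\Pr[D\le d]$ is exponentially small in $N$.

For each fixed $l$, as $N\to\infty$,
\[
\frac{\nu_{d-l+1}}{\nu_{d-l}}\to Q(1-Q)\frac{(1+2\beta)^2}{\beta(1+\beta)} .
\]
The right side tends to $1$ as $\beta\uparrow\beta^*$. So a suitable $\beta$ makes $\Pr[D<d]/\nu_d$ as large as we wish, for all large $N$.

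Put $\Lambda=\bar q/(1-\bar q)$ and $A'=L\Lambda^N$. At $\bar q=Q$ these equal $K$ and $A$. We can thus fix $\beta$ and $\theta>0$ so that, for all large $N$,
\begin{equation}\label{choice}
2\Pr[D\le d]<L^\theta,\qquad \frac{\nu_d}{\bar q}\Big(\frac\Lambda{A'}-\frac1K\Big)<\Big(\frac1K-\frac1{A'}\Big)\Pr[D<d].
\end{equation}

Fix such an $N$, with $d\ge1$, and put $B_0=N+d-1$. Now let $\bar q\in[R,Q]$ be the mean quality, and let $\rho=R/(1-R)$. For $R$ close enough to $Q$, continuity shows that \eqref{choice} still holds, and that
\begin{equation}\label{close}
A'/\Lambda<K<A',\qquad \frac1\rho<\frac\Lambda{A'}<\frac{\Lambda^2}{A'}<\rho,\qquad \frac{A'}{\Lambda^2}\Big(\frac K\Lambda\Big)^{B_0}<1 .
\end{equation}

\medskip\noindent\emph{Targets $B\le B_0$.}
No type lies in $(1/\rho,\rho)$. A player with a threshold in this interval therefore follows her signal, and has $G_1=\bar q$, $\lambda=\Lambda$ and $\mu=1/\Lambda$. While players do so, the public likelihood is $A'\Lambda^{-j}$, where $j$ is the level of the walk. Investments are downward steps.

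Let players follow their signals as long as $1\le j\le b(h)+1$. Outside this range, continue with any equilibrium. By \eqref{close} and Lemma \ref{basic}, level $j=0$ is an up-cascade, and histories with $j\ge b(h)+2$ are not live.

Suppose that the player at $h$ is to follow her signal. Then $h1$ is live, since continued investment leads to completion. Every completion has $L_{\rm end}\in\{A',A'/\Lambda\}$. So $\Lambda/M(h1)\in[\Lambda/A',\Lambda^2/A']\subset(1/\rho,\rho)$. Taking $\Lambda/M(h1)$ as her threshold satisfies \eqref{eq} and induces the prescribed action. The profile is therefore an equilibrium.

Put $d'=B-N+1\le d$. If $d'<0$, then $\pi_1=0$. Otherwise there are two ways to complete:
\begin{itemize}
\item The walk reaches level $0$ with $D\le\min(d'-1,\,n-B)$. Then $L_{\rm end}=A'$.
\item The target is met at level $1$, after exactly $d'$ declines and without visiting level $0$. Then $L_{\rm end}=A'/\Lambda$. This requires $n-B\ge d'$. Its probability is at most $\nu_{d'}/\bar q$, since one more downward step would give $D=d'$.
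\end{itemize}
Hence $\pi_1\le2\Pr[D\le d]<L^\theta$.

\medskip\noindent\emph{Targets $B>B_0$.}
In the equilibrium with target $B_0$, $\Delta$ is the expectation of $1/L_{\rm end}-1/K$ on the event of completion. If the slack is below $d$, only the first kind of completion occurs, and $\Delta<0$. If the slack is at least $d$, then $\Delta<0$ by \eqref{choice}. So $M>K$ for every slack. As in Theorem \ref{dichotomy}(2), the first $B-B_0$ players can delegate in equilibrium, and $\pi_1$ is unchanged.
\end{proof}

\section{Proof of Proposition \ref{uniform}}

\begin{proof}
We have $H<K$ on $[1,K]$. Also $H$ is decreasing on $[(1-R)/R,\,1]$, where $\lambda$ is constant. So it suffices to consider $x=(1-t)/t$ with $t\in[R,Q)$. For such $x$,
\[
F_0=\frac{(Q-t)(Q+t)}{2(Q-R)},\qquad F_1=\frac{(Q-t)(2-Q-t)}{2(Q-R)} .
\]
The difference $H(x)-K$ has the sign of $Q(1-t)F_0-t(1-Q)F_1-(Q-t)$. Dividing by $(Q-t)/(2(Q-R))$, this is the sign of
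\[
T(t)-2(Q-R),\qquad\text{where } T(t)=Q^2-2(1-Q)^2t-(2Q-1)t^2 .
\]
The function $T$ is strictly decreasing for $t>0$, so the largest value occurs at $t=R$. There,
\[
T(R)-2(Q-R)=(1-Q^2)R^2-Q(2-Q)(1-R)^2,
\]
which has the sign of $R-R_{\min}$. So the distribution overshoots iff $R>R_{\min}$, and is cascade-free if $R<R_{\min}$. In the latter case,
\[
2Q(1-Q)(2Q-1)=T(Q)<T(R)<2(Q-R),
\]
which is the required bound on $f_{\q}(Q^-)=1/(Q-R)$.
\end{proof}

\end{document}
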